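# Tracking Unstable Networks with Uncoordinated Reports

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the daily financials of $n$ interacting firms can be tracked when each firm discloses only its own figures, on its own random dates, with frequency $\lambda$. Fleder and Shah proposed that any positive frequency keeps the expected Kalman filtering error bounded, even for unstable and undetectable dynamics. For a single firm this is false. For large networks, we determine how the error depends on $\lambda$.

Our main result is an entropy law. Let $h$ be the entropy that the dynamics produce per firm per day. As $n\to\infty$ and then $\lambda\to0$, almost every firm has error variance $\exp((2h+o(1))/\lambda)$. No reporting calendar achieves a smaller exponent, so uncoded and uncoordinated reports attain the data-rate limit. We prove the law for homogeneous symmetric networks with continuous spectrum, including lattices and random regular graphs. We also prove it for every linear system of bounded norm after an arbitrarily small Gaussian perturbation. In the second case the law holds in mean square as well, which gives the boundedness that Fleder and Shah proposed, with its exact exponent.

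**Keywords:** Kalman Filtering; Intermittent Observations; Alternative Data; Linear Systems; Entropy; Phase Transitions

## 1 INTRODUCTION

Public companies disclose their financials a few times a year, and analysts fill the gaps with noisy alternative data. Fleder and Shah [5] model this as a linear dynamical system whose cumulative state is revealed on a random fraction $\lambda$ of the days. They ask how much the reports reveal about the daily state. Their Phase Transition Theorem asserts that the expected error is bounded for every $\lambda>0$, and they apply it to systems that are unstable and undetectable.

For such systems the assertion needs a correction. Suppose an unobserved coordinate grows by a factor $\alpha>1$ per day. A silence of $g$ days has probability $(1-\lambda)^g$ and leaves a variance of at least $\alpha^{2(g-1)}$. The expected error therefore diverges when $\alpha^2(1-\lambda)>1$, as in Sinopoli et al. [16]. The argument in [5] gives finiteness for almost every calendar, but not in expectation.

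Firms, however, interact, and they need not report on the same days. One firm's report then carries information about the others. Our goal is to find the resulting error in a large network, and to compare it with the best that a coordinated calendar could achieve.

**Contributions.** First, we determine the error. For a symmetric transition matrix with eigenvalues $\alpha_j$, the entropy density is $h=\frac1n\sum_j\log^+|\alpha_j|$. We show that almost every firm has error variance

$$
\exp\left(\frac{2h+o(1)}{\lambda}\right),
$$

and that this exponent is optimal among all calendars. Synchronized periodic reports, by contrast, give an exponent governed by the largest eigenvalue.

Second, we obtain a sharp phase transition. For a large error tolerance $\Theta$, the critical frequency is $2h/\log\Theta$. Above it almost all firms are tracked within tolerance, and below it almost none are. The proof for homogeneous networks does not use their geometry, so it covers lattices, expanders and dense networks together.

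Third, we show that the law is generic. After an arbitrarily small Gaussian perturbation, any sequence of transition matrices of bounded norm obeys it, symmetric or not. For these networks the same exponent governs the expected squared error, uniformly in time.

**Related Inference Work.** Sinopoli et al. [16] proved that intermittent Kalman filtering has a critical arrival probability. Mo and Sinopoli [11] computed it for non-degenerate systems. Park and Sahai [14] characterized it in general, including for independently erased sensors, and Marelli et al. [9] treated broader measurement processes. These results decide whether the expected error is finite at a fixed dimension. They do not give its size uniformly in the dimension.

Vakili and Hassibi [19] study high-dimensional Riccati recursions with freshly drawn random coefficient matrices. In our setting the dynamics are fixed and each observation concerns one coordinate. Random space-time sampling is used for reconstruction over a finite window in [6, 12], with logarithmic oversampling. Abedini et al. [1] bound the accuracy of filters with randomized observations. We know of no earlier result that identifies the exponent above for coordinate observations, or shows that random calendars attain it.

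**Related Coding Work.** The data-rate theorems [13, 18] say that tracking requires information at a rate equal to the entropy of the dynamics. Achievability results use a designed encoder; see also [17]. Our two preliminary bounds, Theorems 3.1 and 3.2, are versions of this familiar accounting. The new results, Theorems 3.3–3.5, show that the network's own dynamics can serve as the encoder.

Our strategy combines a conservation law with a sharp threshold. It is borrowed from the proof by Kudekar et al. [8] that Reed–Muller codes achieve capacity. Their double transitivity is unavailable here, and we replace it by continuity of the spectrum and Müntz's theorem. The latter was used in dynamical sampling by Aldroubi et al. [2]. Our spreading condition is a dynamical analogue of no-gaps delocalization [15], and Lemma A.4 uses the small-ball method [7].

**Outline.** Section 2 gives the model, Section 3 states the theorems, and Section 4 works through examples. We conclude in Section 5. All proofs are in the Appendix.

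## 2 MODEL AND PROBLEM STATEMENT

### 2.1 Model

*Alternative Data Input:* Let $x_t(i)$ be the hidden state of firm $i\in\{1,\dots,n\}$ on day $t\ge0$. With $x_{-1}=0$,

$$
x_t=Ax_{t-1}+w_t,\qquad y_t=Cx_t+v_t\in\mathbb R^m. \tag{1}
$$

The noise vectors are independent standard Gaussians. The matrices are known, and $\|A\|,\|C\|\le a$ for a fixed $a\ge2$. The proxies $y_t$ are observed daily. A prime denotes transposition, so $A^T$ is always a power.

*Reports Input:* A *calendar* is a binary array $\gamma_t(i)$. Firm $i$ reports on day $t$ if $\gamma_t(i)=1$. All our theorems hold for each of two kinds of report:

- **Totals**, as in [5]: the exact value of $s_t(i)=\sum_{\tau\le t}x_\tau(i)$.
- **Levels**, as in [16]: $x_t(i)$ plus independent standard Gaussian noise.

In the *random calendar*, the $\gamma_t(i)$ are independent Bernoulli variables with mean $\lambda$, independent of the noise. Write $\Gamma_t=\operatorname{diag}(\gamma_t)$.

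*Target:* Condition on the calendar and on all observations through day $t$. Let $M_t$ be the conditional covariance of $x_t$. Let $P_t(i)$ be the conditional variance of the reported quantity, $s_t(i)$ or $x_t(i)$. These are the errors of the Kalman filter.

*Model Justification.* The model differs from [5] in giving each coordinate its own calendar. We consider sequences of networks with $n\to\infty$ and $m=o(n)$. Thus the alternative data may cover sectors or selected firms, and $m=0$ is allowed. Replacing the noise covariances by matrices within constant multiples of the identity changes every error by at most a constant factor.

### 2.2 Entropy

Let $\sigma_j$ denote singular values, and define

$$
h_k(A)=\frac1{nk}\sum_{j=1}^n\log^+\sigma_j(A^k),\qquad
h=\lim_{k\to\infty}\lim_{n\to\infty}h_k(A). \tag{2}
$$

We assume that the inner limits exist, which can always be arranged by passing to a subsequence. Since $nkh_k(A)=\max_r\log\|\wedge^rA^k\|$ is subadditive in $k$, the outer limit exists and is an infimum. For normal matrices, $h_k(A)=\frac1n\sum_j\log^+|\alpha_j|$ for every $k$.

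### 2.3 Networks

We call a sequence of networks **homogeneous** if the following hold.

1. The matrix $A$ is symmetric.
2. Its empirical spectral distribution converges to a law $\mu$ with no atom outside $[-1,1]$.
3. For every $\lambda$ and every finite product $\Pi$ of factors from $A,\Gamma_0,\Gamma_1,\dots$,

$$
\frac1n\sum_i\left|\mathbb E\,\Pi_{ii}-\frac1n\mathbb E\operatorname{tr}\Pi\right|\longrightarrow0. \tag{3}
$$

Condition (3) says that most firms look alike. It holds if $A$ is invariant under a transitive permutation group. It also holds if, for each radius, all but $o(n)$ firms have the same weighted neighborhood. For example, $A=\alpha I+\beta\,\mathrm{Adj}$ with $\beta\neq0$ is homogeneous on growing boxes and tori of any fixed dimension, and on random regular graphs [10].

We call a sequence **spreading** if for every $\varepsilon>0$ there are $L$ and $\eta>0$ such that, for all large $n$ and all $u\in\mathbb R^n$,

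$$
\#\left\{(i,j):1\le j\le L,\ |(A^ju)(i)|<\frac{\eta\|A^Lu\|}{\sqrt n}\right\}\le\varepsilon nL. \tag{4}
$$

That is, a disturbance that survives is visible at most firms on most days. No symmetry or similarity between firms is required.

*Goal:* Determine $\lambda\log P_t(i)$ for small $\lambda$, and the smallest value that any calendar can achieve.

## 3 MAIN RESULTS

Table 1 summarizes the results. In Theorems 3.1 and 3.2, $c$ depends only on $a$.

| Network | Calendar | Exponent of the error | Exponent of the mean-squared error |
|---|---|---|---|
| Any | Any | Cannot be below $2h$ on almost all firm-days | At least $2h$ |
| Any | Random | At most $2h$ on average | Can be infinite |
| Homogeneous | Random | $2h$ for almost all firms | Not determined here |
| Spreading | Random | $2h$ for almost all firms | $2h$ |

*Table 1. Limits of $\lambda\log(\text{error})$ as $n\to\infty$ and then $\lambda\to0$.*

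### 3.1 Bounds for Every Network

**THEOREM 3.1 (CONVERSE).** *Let $T\ge1$, $0<\lambda\le1$ and $0\le\theta\le2h_T(A)$. Take any calendar over a horizon that is a multiple of $T$ days. Suppose there are on average at most $\lambda n$ scalar observations per day, proxies included. Then the fraction of pairs $(i,t)$ with $P_t(i)>e^{\theta/\lambda}$ is at least*

$$
\frac{2h_T(A)-\theta}{\log(a^2+2)}-c\left(\lambda\log\frac2\lambda+\frac1{\lambda T}\right).
$$

**THEOREM 3.2 (CONSERVATION).** *Under the random calendar, for all $t\ge0$ and $k\ge1$,*

$$
\frac1n\sum_i\mathbb E\big[\lambda\log(1+P_t(i))\big]\le2h_k(A)+c\left(\frac1k+\lambda k+\lambda\log\frac1\lambda\right).
$$

These bounds allow the exponent to vary widely between firms, and for uncoupled firms it does.

### 3.2 The Entropy Law

**THEOREM 3.3 (PHASE TRANSITION).** *Let the networks be homogeneous or spreading, and use the random calendar. If $\lambda t_\lambda\to\infty$ as $\lambda\to0$, then*

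$$
\lim_{\lambda\to0}\ \limsup_{n\to\infty}\ \sup_{t\ge t_\lambda}\ \frac1n\sum_i\mathbb E\Big|\lambda\log(1+P_t(i))-2h\Big|=0.
$$

To see the transition, put $\lambda=r/\log\Theta$ and let $\Theta\to\infty$. The fraction of firms with $P_t(i)\le\Theta$ tends to one if $r>2h$, and to zero if $r<2h$. By Theorem 3.1, no calendar tracks almost all firms when $r<2h$.

**THEOREM 3.4 (MEAN-SQUARED ERROR).** *Let the networks be spreading, and use the random calendar. Let $\mathcal E_n(\lambda)$ denote either $\sup_t\max_i\mathbb EP_t(i)$ or $\sup_t\frac1n\sum_i\mathbb EP_t(i)$. Then*

$$
\lim_{\lambda\to0}\ \limsup_{n\to\infty}\Big|\lambda\log(1+\mathcal E_n(\lambda))-2h\Big|=0.
$$

*In particular, $\limsup_n\mathcal E_n(\lambda)<\infty$ for every $\lambda>0$.*

### 3.3 Generic Networks

**THEOREM 3.5 (PERTURBATION).** *Let $A_0$ be any sequence of $n\times n$ matrices of bounded norm, and fix $0<\beta\le1$. Let $\Xi$ either have independent $N(0,1/n)$ entries, or be drawn from the Gaussian orthogonal ensemble (GOE) with off-diagonal variance $1/n$. Then $A=A_0+\beta\Xi$ is almost surely spreading.*

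Almost surely $\|\Xi\|\le3$ for large $n$, so the perturbation can be arbitrarily small in operator norm.

## 4 EXAMPLES

The examples use level reports and no proxies. They are calculations rather than simulations.

### 4.1 Synchronized and Independent Calendars

*Setup:* Let $A$ be symmetric, and let $\rho>1$ be the largest modulus in the support of $\mu$. Suppose all firms report together every $1/\lambda$ days.

*Findings:* On day $j\ge1$ after a report and before the next, $A^{2(j-1)}\preceq M_t\preceq\sum_{l\le j}A^{2l}$. The mean-squared error therefore has exponent $2\log\rho$. For $A=I+\beta\Xi$ with $\Xi$ from the GOE, the semicircle law gives

$$
\rho=1+2\beta,\qquad h=\int_0^2\log(1+\beta x)\frac{\sqrt{4-x^2}}{2\pi}\,dx.
$$

As $\beta\to0$, the ratio $(\log\rho)/h$ tends to $3\pi/2\approx4.7$.

*Implications:* In this network, independent calendars achieve the same mean-squared exponent as synchronized ones with less than a quarter as many reports.

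### 4.2 The Role of the Hypotheses

*Setup:* Take $A=\alpha I$ with $\alpha>1$, so that $\mu$ is a single atom.

*Findings:* The error is set by the age of the firm's last report. Thus $\lambda\log P_t(i)$ has an exponential limit law with mean $2h$, and the expected error is unbounded for $\lambda<1-\alpha^{-2}$. The same holds when $A$ is $\alpha$ times a cyclic shift, which is transitive and has a continuous limiting spectrum but is not symmetric. Finally, a disjoint union of two homogeneous networks with different entropies has two different exponents.

*Implications:* None of the three conditions for homogeneity can be dropped. On the other hand, adding $\beta\Xi$ to any of these matrices makes the expected error bounded at every positive frequency, once $n$ is large.

## 5 CONCLUSION

Under independent reporting calendars, the tracking error of a large homogeneous or spreading network is $\exp((2h+o(1))/\lambda)$. Coordination cannot improve the exponent. For generically coupled firms the law holds in mean square, so the zero critical frequency proposed in [5] is correct in the large-network limit.

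We have not obtained a rate of convergence. For sparse homogeneous networks we control the error of almost every firm but not its expectation, which rare local silences may dominate. Strictly periodic calendars with staggered dates are also outside our theorems.

## A APPENDIX

Section A.1 proves the bounds for every network, Section A.2 the entropy law, and Section A.3 the Perturbation Theorem. Supporting lemmas are in Section A.4.

Let $N(M,\Theta)$ be the number of eigenvalues of $M$ above $\Theta$. Let $\mathcal I$ denote twice the mutual information, for a fixed calendar. "Eventually" means for all sufficiently small $\lambda$ and, given $\lambda$, all sufficiently large $n$.

### A.1 Proofs of the General Bounds

#### A.1.1 Proof of Theorem 3.1

First take level reports, with $q$ scalar observations on days $0,\dots,T-1$. Fix $\Theta\ge1$. Introduce auxiliary observations $z_t$, equal to $x_t$ plus independent noise of covariance $(\Theta/\lambda)I$. Since $x_T$ contains the independent term $A^Tw_0$,

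$$
\mathcal I(x;z_T)\ge2nTh_T(A)-n\log(\Theta/\lambda).
$$

For an upper bound, apply the chain rule to $z_0$, the actual observations of day $0$, $z_1$, and so on up to $z_T$.

- The vector $z_0$ contributes at most $n\log2$.
- Given $z_t$, the covariance of $x_t$ is at most $(\Theta/\lambda)I$. So each actual observation contributes at most $\log(2a^2\Theta/\lambda)$.
- The vector $z_{t+1}$ contributes $\log\det\big(I+\frac\lambda\Theta(A\tilde MA'+I)\big)$, where $\tilde M\preceq M_t$ and $\tilde M\preceq(\Theta/\lambda)I$. Bounding eigenvalue by eigenvalue, this is at most $N(M_t,\Theta)\log(a^2+2)+2a^2\lambda n$.

Therefore

$$
\log(a^2+2)\sum_{t<T}N(M_t,\Theta)\ge2nTh_T(A)-(q+n)\log\frac{2a^2\Theta}{\lambda}-2a^2\lambda nT. \tag{5}
$$

The same bound holds on each later block of $T$ days, because revealing the state before the block only lowers the errors. It is affine in $q$, so we can average over blocks.

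Take $\Theta=(1+8(a+2)^2)e^{\theta/\lambda}/\lambda$. Lemma A.1(c), with $\eta=\lambda$, converts the eigenvalue count into a count of firms. Lemma A.1(d) transfers that count to total reports. Since $\theta\le2\log a$, the remainder terms have the stated size. ∎

#### A.1.2 Proof of Theorem 3.2

Discard the proxies. Order firm-days by day and then by firm. Let $V_t(i)$ be the variance of the report that firm $i$ would make on day $t$, given the preceding reports. Then $V_t(i)\ge\max(1,P_t(i))$, and $V_t(i)$ is independent of $\gamma_t(i)$.

Let $T$ be a multiple of $k$, and let $R$ be the vector of reports before day $T$. Then

$$
\log\det\operatorname{Cov}(R)=\sum_{t<T}\sum_i\gamma_t(i)\log V_t(i). \tag{6}
$$

Put $b=ka^{2k}$, which bounds the covariance of the noise accumulated over $k$ days. Let $z$ consist of auxiliary observations of $x_{k-1},x_{2k-1},\dots,x_{T-1}$ with noise covariance $bI$. Given the earlier auxiliary observations, each of these states has covariance at most $b(A^k(A^k)'+I)$. Hence

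$$
\mathcal I(R;z)\le\mathcal I(x;z)\le\frac Tk\log\det\big(2I+A^k(A^k)'\big)\le nT\left(2h_k(A)+\frac{\log3}k\right).
$$

Given $z$, every $x_t(i)$ and every level report has variance at most $e^{ck}$. For totals, replace each report by its increment since the firm's previous report, or since day $-1$. This preserves determinants. An increment over $g$ days has conditional variance at most $g^2e^{ck}$. In both cases Hadamard's inequality gives

$$
\log\det\operatorname{Cov}(R\mid z)\le\sum_{\text{reports}}(ck+2\log g).
$$

Here $\log g\le\lambda g+\log(1/\lambda)$, and the gaps $g$ sum to at most $nT$.

The quantity (6) equals $\mathcal I(R;z)+\log\det\operatorname{Cov}(R\mid z)$. Taking expectations,

$$
\frac\lambda{nT}\sum_{t<T}\sum_i\mathbb E\log V_t(i)\le2h_k(A)+c\left(\frac1k+\lambda k+\lambda\log\frac1\lambda\right).
$$

The summands are nondecreasing in $t$ by Lemma A.1(b). Letting $T\to\infty$ therefore gives the bound on each single day. Finally, $1+P_t(i)\le2V_t(i)$. ∎

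### A.2 Entropy Law Proofs

#### A.2.1 Proof of Theorem 3.3

For $X=\lambda\log(1+P_t(i))\ge0$ we have

$$
\mathbb E|X-2h|=\mathbb E(X-2h)+2\,\mathbb E(2h-X)_+.
$$

Theorem 3.2 controls the average of the first term, on letting $n\to\infty$, $\lambda\to0$ and $k\to\infty$ in that order. It remains to show that $X$ is rarely much below $2h$. We may assume $h>0$. By Lemma A.1(d), we may also assume level reports.

Fix $0<\theta<2h$ and $\varepsilon>0$. Choose $K$ with $\theta(1+1/K)<2h$, and put

$$
\Theta=e^{\theta/\lambda},\qquad T=\lceil K/\lambda\rceil.
$$

Take expectations in (5), and use $\lim_nh_T(A)\ge h$ and Lemma A.1(b). This gives $\nu>0$, independent of $\varepsilon,\lambda,n$, such that eventually

$$
\mathbb EN(M_t,\Theta)\ge10\nu n\qquad(t\ge T). \tag{7}
$$

This holds with or without the proxies.

For a window length $L$, let $\bar M$ be the covariance of $x_T$ given the observations through day $T+L$. Conditional standard deviation is a seminorm, so

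$$
P_{T+j}(i)^{1/2}\ge\big(A^j\bar M(A^j)'\big)_{ii}^{1/2}-\sqrt L\,a^L\qquad(1\le j\le L). \tag{8}
$$

**Claim.** There are $L$ and $\kappa>0$, independent of $\lambda$ and $n$, such that eventually some $j\in\{1,\dots,L\}$ satisfies

$$
\frac1n\sum_i\Pr\Big[\big(A^j\bar M(A^j)'\big)_{ii}<\kappa\Theta\Big]\le4\varepsilon. \tag{9}
$$

Given the Claim, (8) and Lemma A.1(b) show that the average probability of $P_t(i)<\kappa\Theta/2$ is eventually at most $4\varepsilon$, for all $t\ge T+L$. Letting $\varepsilon\to0$ and $\theta\to2h$ proves the theorem. We now prove the Claim in the two cases.

#### A.2.2 The Claim for Homogeneous Networks

By (7), a positive fraction of all directions is uncertain. We show that almost every firm overlaps these directions in some narrow spectral band. Müntz's theorem then prevents the firm from avoiding them on more than a few days.

*Step 1: spectral bands.* Put $\delta=\theta/(4K)$ and $\omega=\varepsilon\nu^2/(K+1)$. Since $\mu$ has no atom outside $[-1,1]$, there are even continuous functions $f_1,\dots,f_r$, vanishing on $[-1,1]$, such that:

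- $\chi:=\sum_pf_p^2\le1$, with equality for $1+\delta\le|x|\le a$;
- $f_pf_{p'}=0$ whenever $|p-p'|\ge2$;
- $\int f_p^2\,d\mu<\omega$ for every $p$.

Choose $\zeta>0$ with $4r\zeta^2<\nu$, and take $H$ from Lemma A.3. Choose an even $L$ with $\sum_{l\le L/2}1/l\ge H/\varepsilon$.

Omit the proxies for now. With $e_i$ the standard basis vectors, define

$$
G=\bar M(\bar M+\Theta I)^{-1},\qquad
S_i=\sum_pf_p(A)e_ie_i'f_p(A),\qquad
Y_i=\operatorname{tr}(S_iG).
$$

Then $\sum_iS_i=\chi(A)\preceq I$. By (3) and polynomial approximation, all but $o(n)$ firms satisfy $\|f_p(A)e_i\|^2\le\omega$ for every $p$. Call these firms regular. The vectors $f_p(A)e_i$ with $p$ of equal parity are orthogonal, so $\|S_i\|\le2\omega$ for regular firms.

*Step 2: the mean of $Y_i$.* The last $L$ days contain $\lambda Ln$ reports on average. By (7) and Lemma A.1(a),

$$
\mathbb E\operatorname{tr}G\ge\tfrac12\mathbb EN(\bar M,\Theta)\ge\tfrac12(10\nu-\lambda L)n.
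$$

Also $G\preceq\bar M/\Theta\preceq\sum_{j\le T}A^{2j}/\Theta$, so

$$
\frac1n\operatorname{tr}\big((I-\chi(A))G\big)\le\frac{(T+1)(1+\delta)^{2T}}{\Theta}.
$$

The right side tends to zero as $\lambda\to0$, by the choice of $\delta$. Thus $\sum_i\mathbb EY_i\ge4\nu n$ eventually.

Fix $\lambda$. The conditional precision matrix of $(x_0,\dots,x_{T+L})$ has blocks that are polynomials in $A$ and the $\Gamma_t$. Its spectrum lies in a compact subset of $(0,\infty)$ that depends on neither $n$ nor the calendar. Hence $\bar M$, $G$ and $\sum_pf_p(A)Gf_p(A)$ are uniform limits, in operator norm, of polynomials in those matrices. The diagonal entries of the last matrix are the $Y_i$. By (3), $\mathbb EY_i\ge3\nu$ for all but $o(n)$ firms.

*Step 3: the variance of $Y_i$.* Adding one report lowers $G$ by $\psi\psi'$ with $\|\psi\|\le1$, by Lemma A.1(a). The resulting changes in the $Y_i$ satisfy

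$$
\sum_{i\text{ regular}}(\psi'S_i\psi)^2\le2\omega\sum_i\psi'S_i\psi\le2\omega.
$$

There are $n(T+L+1)$ relevant calendar bits. Lemma A.2 therefore gives, eventually,

$$
\sum_{i\text{ regular}}\operatorname{Var}Y_i\le2\omega\lambda n(T+L+1)\le2\varepsilon\nu^2n.
$$

By Chebyshev's inequality, $\frac1n\sum_i\Pr[Y_i<2\nu]\le2\varepsilon+o(1)$.

Now restore the proxies. They lower $\operatorname{tr}G$, and hence $\sum_iY_i$, by at most $m(T+L+1)=o(n)$, and no $Y_i$ increases. So eventually

$$
\frac1n\sum_i\Pr[Y_i<\nu]\le3\varepsilon. \tag{10}
$$

*Step 4: from bands to days.* For each $J\subseteq\{1,\dots,L/2\}$ with $\sum_{l\in J}1/l\ge H$, Lemma A.3 approximates every $f_p$ within $\zeta$ by a combination of the powers $x^{2l}$, $l\in J$. Let $B$ bound the sum of absolute coefficients in each of these finitely many combinations. Define

$$
J_i=\{l\le L/2:\ \|G^{1/2}A^{2l}e_i\|<\zeta/B\}.
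$$

If $\sum_{l\in J_i}1/l\ge H$, then $\|G^{1/2}f_p(A)e_i\|\le2\zeta$ for all $p$. This forces $Y_i\le4r\zeta^2<\nu$.

Draw $l\le L/2$ with probability proportional to $1/l$. Whenever $Y_i\ge\nu$, the chance that $l\in J_i$ is at most $\varepsilon$. With (10), some fixed $l$ satisfies $\frac1n\sum_i\Pr[l\in J_i]\le4\varepsilon$. Since $\bar M\succeq\Theta G$, this is (9) with $j=2l$ and $\kappa=(\zeta/B)^2$. ∎

#### A.2.3 The Claim for Spreading Networks

Take $L$ and $\eta$ from (4). By Lemmas A.1(a) and A.2, the variance of $N(M_{T+L},\Theta)$ is at most $\lambda n(T+L+1)$. By (7), this count exceeds $\nu n$ with probability tending to one as $n\to\infty$. Moreover,

$$
M_{T+L}\preceq2A^L\bar M(A^L)'+2La^{2L}I.
$$

On that event, $A^L\bar M(A^L)'$ eventually has at least $\nu n$ eigenvalues above $\Theta/3$.

Fix such a calendar, and draw $u\sim N(0,\bar M)$. By the law of large numbers, $\|A^Lu\|^2\ge\nu n\Theta/4$ with probability $1-o(1)$. By (4), the average over $(i,j)$ of

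$$
\Pr\nolimits_u\big[(A^ju)(i)^2<\eta^2\nu\Theta/4\big]
$$

is at most $\varepsilon+o(1)$. This probability is at least $1/2$ whenever $(A^ju)(i)$ has variance below $\eta^2\nu\Theta/8$. So at most a fraction $2\varepsilon+o(1)$ of the pairs have such a variance. Averaging over the calendar and choosing the best $j$ gives (9), with $\kappa=\eta^2\nu/8$. ∎

#### A.2.4 Proof of Theorem 3.4

The lower bound follows from Theorem 3.3. For the upper bound, discard the proxies.

*A crude moment bound.* Apply Lemma A.4 with $\varepsilon=\Theta=1$. Whatever the past, each window of $W$ days ends with $\|M\|\le e^{c/\lambda}$, except with probability $e^{-c'n}$. The last $j$ windows before day $t$ all fail with probability at most $e^{-c'nj}$. The quantity $1+\|M\|$ grows by at most a factor $2a^2$ per day. Summing a geometric series gives, for small $\lambda$,

$$
\limsup_n\,\sup_t\,\mathbb E\|M_t\|^4<\infty. \tag{11}
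$$

*Few eigenvalues are large.* Fix $0<\varepsilon<1/2$, and put

$$
\lambda_0=(1-\varepsilon)\lambda,\qquad\Theta=e^{(2h+\varepsilon)/\lambda_0},\qquad F=N(M_t,\Theta).
$$

For levels, $(M_t)_{ii}=P_t(i)$. For totals, $(M_t)_{ii}\le2P_t(i)+2P_{t-1}(i)$. So Theorem 3.3 and Lemma A.1(b,c) give $\mathbb E_{\lambda_0}F\le\varepsilon n/2$ eventually, for all $t$.

Each report lowers $F$ by $0$ or $1$. At frequency $p$, Lemma A.2 therefore gives

$$
\operatorname{Var}_pF\le-p\,\frac{d}{dp}\mathbb E_pF.
$$

Since $0\le F\le n$, some $p\in[\lambda_0,\lambda]$ has $\operatorname{Var}_pF\le n/\varepsilon$. Monotonicity in the frequency and Chebyshev's inequality yield

$$
\Pr\nolimits_\lambda[F>\varepsilon n]\le\Pr\nolimits_p[F>\varepsilon n]\le\frac4{\varepsilon^3n}.
$$

*Removing the large eigenvalues.* By Lemma A.4, $\|M_{t+W}\|\le\Theta e^{c\sqrt\varepsilon/\lambda}$ with probability tending to one as $n\to\infty$, uniformly in $t$. With (11), Cauchy–Schwarz and Lemma A.1(b), we obtain

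$$
\limsup_n\,\sup_t\,(\mathbb E\|M_t\|^2)^{1/2}\le\Theta e^{c\sqrt\varepsilon/\lambda}.
$$

For levels, this bounds every $\mathbb EP_t(i)$. For totals, sum the daily errors since the last report:

$$
P_t(i)^{1/2}\le\sum_{l=0}^t\mathbf 1\{i\text{ is silent on days }t-l,\dots,t\}\,\|M_{t-l}\|^{1/2}.
$$

Since $\sum_l(1-\lambda)^{l/4}\le4/\lambda$, the Minkowski and Cauchy–Schwarz inequalities give

$$
\mathbb EP_t(i)\le\frac{16}{\lambda^2}\sup_\tau(\mathbb E\|M_\tau\|^2)^{1/2}.
$$

Let $\lambda\to0$ and then $\varepsilon\to0$. Finiteness for every $\lambda>0$ follows because more reports only lower the error. ∎

### A.3 Proof of Theorem 3.5

Let $g$ be Gaussian in dimension $d\le n$, with any mean and covariance $\varsigma^2I/n$. Bounding its density gives $\Pr[\|g\|\le r]\le e^{n/2}(r/\varsigma)^d$. Integrating this tail gives

$$
\mathbb E\|g\|^{-p}\le e^n\varsigma^{-p}\qquad(0\le p\le d-1).
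$$

*A fixed vector.* Fix a unit vector $u$ and sets of firms $Z_1,\dots,Z_L$ with $\sum_j|Z_j|\ge n+L^2$. Let $\mathbf 1_Z$ denote coordinate projection, and let $F_j$ be the event $\|\mathbf 1_{Z_j}A^ju\|\le r$. We show that

$$
\Pr[F_1\cap\dots\cap F_L]\le(e^2/\beta)^{nL}\,r^{\,n-L-1}. \tag{12}
$$

Choose integers $0\le d_j\le(|Z_j|-L)_+$ with sum $n-L-1$, and put $p_j=\sum_{l>j}d_l$. Let $q_0,q_1,\dots$ be the Gram–Schmidt basis of $u,Au,\dots$. Let $H_j$ be the orthogonal complement of $q_0,\dots,q_{j-1}$. Let $B_j$ be the norm of the projection of $A^ju$ on $H_j$, with $B_0=1$.

Condition on $\Xi q_0,\dots,\Xi q_{j-2}$ and on the component of $\Xi q_{j-1}$ orthogonal to $H_j$. In either ensemble, orthogonal invariance shows that the projection of $A^ju$ on $H_j$ is Gaussian with covariance $\beta^2B_{j-1}^2I/n$.

Choose a $d_j$-dimensional subspace of $H_j$ supported on $Z_j$. On $F_j$, the component of $A^ju$ in this subspace has norm at most $r$. The remaining component in $H_j$ is independent of it, has norm at most $B_j$, and has dimension at least $p_j+1$. The two Gaussian bounds give

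$$
\mathbb E\big[B_j^{-p_j}\mathbf 1_{F_j}\mid\text{conditioning}\big]\le(e^2/\beta)^n\,r^{d_j}B_{j-1}^{-p_{j-1}}.
$$

Iterating from $j=L$, where $p_L=0$, down to $j=1$ proves (12).

*All vectors.* Take $a=\sup_n\|A_0\|+3$, so that $\|A\|\le a$ almost surely for large $n$. Fix $0<\varepsilon<1$ and an integer $L\ge6/\varepsilon$. Suppose (4) fails for some $u$ with $\eta=ra^{-L}$. Let $Z_j$ be the set of firms counted on day $j$, and let $j_0$ be the first day with $|Z_{j_0}|\ge\varepsilon n/2$. Then

$$
\sum_{j>j_0}|Z_j|\ge\varepsilon nL/2-n\ge2n.
$$

The unit vector $\bar u=A^{j_0}u/\|A^{j_0}u\|$ satisfies $\|\mathbf 1_{Z_j}A^{j-j_0}\bar u\|\le r$ for $j_0\le j\le L$. In particular, it is within $3r$ of an $r$-net of the unit vectors that vanish on $Z_{j_0}$. That net can be chosen with at most $(3/r)^{(1-\varepsilon/2)n}$ points. The nearby net point satisfies the same inequalities with $4a^Lr$ in place of $r$.

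By (12) and a union bound over the sets and the net, the probability of such a failure with $\|A\|\le a$ is at most

$$
L\,2^{nL}(3/r)^{(1-\varepsilon/2)n}(e^2/\beta)^{nL}(4a^Lr)^{n-L-1}.
$$

For a sufficiently small fixed $r$, this decays exponentially in $n$. Apply Borel–Cantelli for each rational $\varepsilon$. ∎

### A.4 Lemmas

**LEMMA A.1 (ELEMENTARY PROPERTIES).**

*(a) One additional scalar observation lowers a conditional covariance $M$ by a positive semidefinite matrix of rank at most one. It lowers $N(M,\Theta)$ by $0$ or $1$, and lowers $M(M+\Theta I)^{-1}$ by some $\psi\psi'$ with $\|\psi\|\le1$.*

*(b) Under the random calendar, $P_t(i)$, $V_t(i)$ and $M_t$ are stochastically nondecreasing in $t$.*

*(c) For $M\succeq0$ and $\eta>0$, we have $N(M,\Theta)\le\#\{i:M_{ii}>\eta\Theta\}+\eta n$.*

*(d) For every calendar, $P_t^{\rm level}(i)\le1+8(a+2)^2P_t^{\rm total}(i)$.*

*Proof.* Part (a) follows from the Gaussian conditioning formula, interlacing, and the identity $M(M+\Theta I)^{-1}=I-\Theta(M+\Theta I)^{-1}$. For (b), revealing $w_0$ lowers the errors and restarts the model one day later. For (c), delete the indicated rows and columns. The remaining matrix has trace at most $\eta\Theta n$, and interlacing applies.

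For (d), a conditional variance is the largest squared value of the target over noise vectors of norm at most one that make every observation vanish. So there is a path $\xi$, with $\xi_{-1}=0$ and $\xi_t(i)^2=P_t^{\rm level}(i)$, such that

$$
\sum_{\tau\le t}\big(\|\xi_\tau-A\xi_{\tau-1}\|^2+\|C\xi_\tau\|^2+\|\Gamma_\tau\xi_\tau\|^2\big)\le1.
$$

Use $s_\tau=(I-\Gamma_\tau)\xi_\tau$ as a path of totals. All its reports vanish, and it differs from $\xi$ by at most one in $\ell^2$. Its increments are generated by process noise of norm at most $2(a+2)$. Their proxies are cancelled by observation noise of norm at most $2(a+1)$. Hence $s_t(i)^2\le8(a+2)^2P_t^{\rm total}(i)$. Finally, $\xi_t(i)^2\le1+s_t(i)^2$. ∎

**LEMMA A.2 (EFRON–STEIN AND MARGULIS–RUSSO; see [3]).** *Let $F$ be a function of finitely many independent Bernoulli$(\lambda)$ bits. Let $\Delta_zF$ be its value with bit $z$ off minus its value with that bit on. Then*

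$$
\operatorname{Var}F\le\lambda\sum_z\mathbb E(\Delta_zF)^2,\qquad
\frac d{d\lambda}\mathbb EF=-\sum_z\mathbb E\,\Delta_zF.
$$

**LEMMA A.3 (MÜNTZ).** *Let $f_1,\dots,f_r$ be even continuous functions on $[-a,a]$ that vanish at zero, and let $\zeta>0$. There is $H$ with the following property. For every finite set $J$ of positive integers with $\sum_{l\in J}1/l\ge H$, each $f_p$ is uniformly within $\zeta$ of $\operatorname{span}\{x^{2l}:l\in J\}$.*

*Proof.* Substitute $y=x^2/a^2$. By Weierstrass's theorem, it suffices to approximate finitely many powers $y^d$, $d\ge1$, on $[0,1]$. We use the construction of [4]. Start with $Q(y)=y^d$. For each $l\in J$ with $l>d$, replace $Q$ by

$$
(l-d)\,y^l\int_y^1Q(z)z^{-1-l}\,dz.
$$

This preserves the term $y^d$, adds only a multiple of the new power $y^l$ to those already present, and multiplies the supremum norm by at most $1-d/l$. The final error is at most $\exp(-\sum_{l\in J,\,l>d}1/l)$, which tends to zero as $H\to\infty$. ∎

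**LEMMA A.4 (CLEARING).** *For spreading networks there is $c$ with the following property. For each $0<\varepsilon\le1$ and all small $\lambda$, there are $W$ and $c'>0$ such that, for all large $n$, all $t$ and all $\Theta\ge1$,*

$$
\Pr\Big[\|M_{t+W}\|>\Theta e^{c\sqrt\varepsilon/\lambda}\ \Big|\ \text{calendar through day }t\Big]\le e^{-c'n}
$$

*whenever $N(M_t,\Theta)\le\varepsilon n$.*

*Proof.* Take $L$ and $\eta$ from (4) for the fraction $1/2$. Let $d$ be the least even integer with $\lambda d\ge\sqrt\varepsilon$. Put $W=bd$, where the absolute constant $b$ is chosen below. Number the new days $1,\dots,W$, and split them into $b$ blocks of $d$ days. Let $U$ be spanned by the eigenvectors of $M_t$ with eigenvalues above $\Theta$.

A *cell* is a firm together with a block. It is *active* if that firm $i$ reports exactly twice in the block, on days $j<j'$. From an active cell we keep the later report in the case of levels, and the difference of the two reports in the case of totals. A vector $u\in U$ contributes to this measurement the signal

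$$
(A^{j'}u)(i)\qquad\text{or}\qquad\sum_{j<l\le j'}(A^lu)(i),
$$

respectively. Let $Ou$ be the vector of these signals. Put $\kappa(u)=\eta a^{-W}\|A^Wu\|/(2\sqrt n)$. Call an active cell *good for $u$* if its signal has modulus at least $\kappa(u)$.

*Each vector has many good cells on average.* Apply (4) to successive stretches of $L$ days in the second half of a block. For small $\lambda$, at least $nd/5$ pairs $(i,l)$ have $|(A^lu)(i)|\ge2\kappa(u)$ with both $l-1$ and $l$ in that half. For each such pair and each $j$ in the first half, one of the choices $j'\in\{l-1,l\}$ is good. Each triple $(i,j,j')$ is counted at most twice, so a block has at least $nd^2/20$ good triples.

Each triple occurs with probability $\lambda^2(1-\lambda)^{d-2}\ge\lambda^2/3$. Thus the number $X_u$ of good cells has mean at least $b\varepsilon n/60$. The number $q$ of active cells has mean at most $b\varepsilon n$.

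*All vectors have many good cells.* Goodness of the active cells is determined by $2q$ half-spaces in the variable $(u,\kappa)$, whose dimension is at most $2\varepsilon n$. By Sauer's lemma, the logarithm of the number of patterns is at most $2\varepsilon n\log(e+eq/(\varepsilon n))$. The cells are independent. Symmetrization, the maximal inequality for finitely many Rademacher sums [3], and Jensen's inequality give

$$
\mathbb E\sup_{u\in U}(\mathbb EX_u-X_u)\le4\varepsilon n\sqrt{b\log(e+eb)}.
$$

Choose $b\ge120$ so that this is at most $b\varepsilon n/240$. By the bounded differences inequality, with probability at least $1-e^{-c'n}$, every $u\in U$ has at least $\varepsilon n$ good cells. On this event,

$$
\|Ou\|\ge\tfrac12\sqrt\varepsilon\,\eta\,a^{-W}\|A^Wu\|\qquad(u\in U).
$$

So there is a linear map $D$ with $DOu=A^Wu$ on $U$ and $\|D\|\le2a^W/(\eta\sqrt\varepsilon)$.

*The estimator.* Write the filtering error on day $t$ as $u+\xi$, where $u\in U$ and $\operatorname{Cov}(\xi)\preceq\Theta I$. Subtract from the retained measurements their day-$t$ forecasts, and apply $D$. Add the result to the day-$t$ forecast of $x_{t+W}$. The contribution of $u$ cancels exactly.

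The remaining error is a linear image of $\xi$ and the new noise. For small $\lambda$, the map has norm at most $e^{c_1W}$, where $c_1$ depends only on $a$. The Kalman filter does at least as well as this estimator, and $W\le2b\sqrt\varepsilon/\lambda$. ∎
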